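\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Switch-Controller Association and Control Devolution without Controller Backlog Information: An Order-Optimal Scheme Based on Acknowledgements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Learning-aided Lyapunov schemes for switch-controller association assume that switches know the current backlogs of the controllers. We ask what is lost when a switch sees only its own traffic and queue, together with the completion times and costs of its own requests. The difficulty is that the backlog which signals congestion also delays the signal. We study single-hop first-in-first-out systems with bounded i.i.d.\ dynamics, a common slot clock, and a local processing option at every switch. Bounds on the system size, the capacity slack and the link availability are known, while all rates and costs are unknown. We design a scheme in which switches exchange no messages. For every sufficiently large parameter $V$, its expected backlog is $O(V)$ at all times and its regret is $O(T/V+V)$ over every horizon $T$. Consequently, the best worst-case regret under a large enough backlog budget $q$ is $\Theta(\sqrt T+T/q)$, the same order as for a centralized scheduler that observes every queue. The usual index rules cannot achieve this. If backlog is replaced by head-of-line delay or by the number of outstanding requests, then every deterministic index rule with a nondecreasing price function needs, in the worst case, a backlog exponential in $1/\gamma$ to reach an average cost gap $\gamma$. Our scheme needs $O(1/\gamma)$.
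\end{abstract}

\section{Introduction}\label{sec:intro}
\IEEEPARstart{A}{switch} in a software-defined networking (SDN) system can upload a request to one of several controllers, or it can process the request itself. The first choice is called \textit{switch-controller association} and the second \textit{control devolution}. Each option has a cost and each processor has a limited capacity. Switches must therefore share the cheap processors without overloading them.

Huang, Tang, Shao, Yang and Xu \cite{lasac} studied this problem with unknown costs. Their scheme, LASAC, sends requests to the processor that minimizes its backlog plus $V$ times an optimistic cost estimate. They state an $O(V)$ backlog bound and an $O(T/V+\sqrt{T\log T})$ bound on cumulative regret. They point out that costs become known only once transmission or processing has finished. Yet they assume that controller backlogs are known immediately, and their distributed implementation has every switch fetch these backlogs from the control plane. This raises the question of whether the switches need that information at all. A switch already learns when its own requests finish. We call this event an \textit{acknowledgement}, and we ask whether acknowledgements are enough.

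The obstacle is a circular dependence. In drift-plus-penalty control \cite{neely}, a backlog $Q$ represents the price $Q/V$. A congested controller thus holds $\Theta(V)$ requests, and its acknowledgements describe the queue as it was $\Theta(V)$ slots ago. With information that is $\tau$ slots old, the standard drift argument bounds the average cost gap by $O(\tau/V)$. Here that bound is a constant, however large $V$ is. We show that this loss really occurs for index rules, and that a different scheme avoids it. Our contributions are as follows.

\begin{enumerate}
\item[$\diamond$] \textbf{Modeling and Formulation:} We keep the single-hop, first-in-first-out (FIFO) model of \cite{lasac}, with its common clock, random accessibility and unsplittable batches. We remove all reports of controller backlogs and all communication among switches. The dynamics are bounded and i.i.d. The switches know one upper bound on the system size and one lower bound on the capacity slack and link availability.
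\item[$\diamond$] \textbf{Algorithm Design:} We propose Acknowledgement-based Switch-controller Association and Control devolution (\textit{ASAC}). It adjusts routing probabilities using the level and the trend of measured delays. It uses devolution to keep the controllers' delays shorter than its own update period.
\item[$\diamond$] \textbf{Performance Analysis:} For every sufficiently large $V$, ASAC has expected backlog $O(V)$ at all times and regret $O(T/V+V)$ for all $T$ (Theorems~\ref{thm:queue} and~\ref{thm:regret}). There are no logarithmic factors. In particular, $V\approx\sqrt T$ gives $O(\sqrt T)$ regret.
\item[$\diamond$] \textbf{Performance Limits:} In the worst case, no scheme has a tradeoff of better order, even if it is centralized and sees all backlogs (Theorem~\ref{thm:lower}). Deterministic index rules that use head-of-line delay or outstanding requests in place of backlog need exponentially larger backlogs on a family of two-switch systems (Theorem~\ref{thm:index}).
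\end{enumerate}

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:model} gives the model. Section~\ref{sec:alg} presents ASAC and its guarantees, Section~\ref{sec:limits} gives the lower bounds, and Section~\ref{sec:conc} concludes. Full proofs are in the appendices.

\section{Related Work}\label{sec:related}
\textbf{Learning-aided Control with Observed Queues}:
Joint association and devolution with known costs was studied in \cite{huang17}. LASAC \cite{lasac} added bandit learning, building on \cite{sleeping}. POND \cite{pond} obtains square-root regret for constrained dispatching by means of virtual queues. Chadaga and Modiano \cite{dpop} obtain $O(\sqrt T\log T)$ regret in multi-hop networks with unknown link costs. Fu and Modiano \cite{lnum} let utility feedback be delayed by queueing and obtain $\tilde O(T^{3/4})$ regret. All these schemes act on current physical or virtual backlogs. In our model the congestion signal itself passes through the queue.

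\textbf{Dispatching with Partial Information}:
Stale backlog reports can cause herding \cite{mitz}. The schemes in \cite{lsq,led} balance load with local backlog estimates that are refreshed by reports from the servers. In \cite{partial}, the selected server reports its current backlog. Delayed acknowledgements are treated by partially observable planning in \cite{tahir}. In \cite{choudhury}, a single dispatcher learns a random routing from observed service times. These works concern stability or delay, and do not address the tradeoff between an unknown routing cost and backlog.

\textbf{Delay-based and Primal-dual Control}:
Queueing delay serves as a dual variable in TCP Vegas \cite{vegas}, and scaling gains by the round-trip time gives local stability in fluid models \cite{paganini05}. Neely \cite{neelydelay} uses head-of-line delays, observed at the queues, for scheduling and dropping. Balseiro \textit{et al.} study projected-gradient routing under network latencies, proving local stability in \cite{dgd} and a time-averaged performance bound in \cite{dlb}.

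Several ingredients of ASAC come from earlier work. Adding the trend of a price to damp routing oscillations was proposed by Paganini and Mallada \cite{mallada}. The combination of an augmented queue weight with a proximal step, and the associated potential function, follow Yu and Neely \cite{yuneely} and the proximal method of multipliers \cite{rock}. The cost estimate is the MOSS index \cite{moss}. Our contribution is to close the loop in a stochastic FIFO system, where the feedback delay is produced by the controlled queues and differs among switches, and to do so at no loss in order. We know of no earlier scheme that attains the optimal tradeoff from acknowledgements alone.

\section{Problem Formulation}\label{sec:model}
\subsection{Basic Model}
Time is divided into slots $t=0,1,\dots$, and all switches know $t$. There is a set $\cS$ of switches and a set $\cC$ of controllers. Every element of $\cS\cup\cC$ is a \textit{server} with its own queue. Switch $i$ is connected to the controllers in $\cC_i\subseteq\cC$. A \textit{link} is a pair $(i,j)$ with $j\in\{i\}\cup\cC_i$, where $(i,i)$ stands for local processing.

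In slot $t$, switch $i$ receives a batch of $\lambda_i(t)\in\{0,\dots,\lambda_{\max}\}$ requests and can access the controllers in $A_i(t)\subseteq\cC_i$. Server $j$ can process $\mu_j(t)\in\{0,\dots,\mu_{\max}\}$ requests, with mean $\bar\mu_j$. The collection of all these variables is i.i.d.\ over slots. Each request sent on link $(i,j)$ in slot $t$ costs $W_{ij}(t)\in[0,1]$, with mean $c_{ij}$. Costs are i.i.d.\ over slots, independent across links, and independent of everything else. None of the distributions is known.

\subsection{Scheduling Decisions and Queueing Dynamics}
After seeing $\lambda_i(t)$ and $A_i(t)$, switch $i$ sends its whole batch to one server in $\{i\}\cup A_i(t)$. Let $I_{ij}(t)\in\{0,1\}$ indicate its choice. Queues start empty and obey
\begin{equation}\label{eq:queue}
Q_j(t+1)=\big[Q_j(t)+a_j(t)-\mu_j(t)\big]^+,\qquad a_j(t)\triangleq\sum_i I_{ij}(t)\lambda_i(t).
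\end{equation}
Service is FIFO. Batches that arrive in the same slot are queued in a fixed order.

\subsection{Feedback}
When the last request of a nonempty batch is processed, the sender learns at the end of that slot that the batch is complete, and it learns the batch's per-request cost. A switch also sees its own queue. It receives nothing else. In particular, it does not see the backlog or capacity of a controller, or any observation of another switch. Empty batches produce no feedback. We call a scheme \textit{acknowledgement-based} if each switch uses only its own observations and private randomness.

\subsection{Optimization Objectives}
For $A\subseteq\cC_i$ let $\cX_A\triangleq\{y\in\mathbb R_+^A:\sum_j y_j\le1\}$. A \textit{routing} $x$ specifies a vector $x_i(A)\in\cX_A$ for every switch $i$ and set $A$. The entry $x_{ij}(A)$ is the probability of uploading to $j$ when $A$ is accessible. The remaining probability $x_{ii}(A)\triangleq1-\sum_{j\in A}x_{ij}(A)$ goes to local processing, and $x_{ij}(A)=0$ for controllers outside $A$. Let $\cX$ be the set of routings. With $\omega_{iA}\triangleq\E[\lambda_i(t)\one\{A_i(t)=A\}]$, define the flows, loads and excess loads
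\[
f_{ij}(x)\triangleq\sum_A\omega_{iA}x_{ij}(A),\qquad \ell_j(x)\triangleq\sum_i f_{ij}(x),\qquad r_j(x)\triangleq\ell_j(x)-\bar\mu_j .
\]
Our benchmark is the usual static optimum \cite{neely},
\begin{equation}\label{eq:lp}
c^*\triangleq\min\{c\cdot f(x):x\in\cX,\ r_j(x)\le0\text{ for every server }j\}.
\end{equation}
We measure a scheme by its cumulative regret and its backlog:
\[
R(T)\triangleq\E\sum_{t<T}\sum_{(i,j)}I_{ij}(t)\lambda_i(t)W_{ij}(t)-Tc^*,\qquad
B(T)\triangleq\max_{t\le T}\E\sum_jQ_j(t).
\]
A bound on $B(T)$ that is uniform in $T$ implies queue stability in the time-average sense of \cite{lasac}.

\subsection{Assumptions}
Given $M\ge1$ and $\epsilon\in(0,1]$, we call a system \textit{$(M,\epsilon)$-admissible} if the following hold.
\begin{enumerate}
\item[(A1)] $\lambda_{\max}\ge1$ and $\max\{|\cS|\lambda_{\max},\mu_{\max},|\cC|\}\le M$.
\item[(A2)] Some routing $x^\circ$ has $r_j(x^\circ)\le-\epsilon$ for every server $j$.
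\item[(A3)] $\Pr\{\lambda_i(t)\ge1,\ j\in A_i(t)\}\ge\epsilon$ for all $i\in\cS$ and $j\in\cC_i$.
\end{enumerate}
The switches know $M$ and $\epsilon$, but not $x^\circ$. We write $\kappa\triangleq M/\epsilon$. Condition (A2) is the usual slack condition, and it implies $\bar\mu_j\ge\epsilon$. We do not assume that a switch can handle its own traffic, or that \eqref{eq:lp} is nondegenerate.

\section{Algorithm Design and Performance Analysis}\label{sec:alg}
\subsection{Design Challenges}
The \textit{first} challenge is to keep feedback timely. ASAC updates its routing once per \textit{epoch} of $V$ slots, so it needs controller delays below $V$. A standard drift bound would give a delay of $CV$ with a large constant $C$, and lengthening the epoch would lengthen the delay in proportion. We therefore price controller delay steeply and local backlog gently. Transient overload then collects at the switches, where it is observed at once.

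The \textit{second} challenge is to prevent oscillation. Each update takes a step of constant size on information that is two epochs old. ASAC damps the resulting motion by extrapolating each measured delay along its trend.

The \textit{third} challenge is accuracy. The target regret allows only $O(1)$ extra cost per epoch, so a switch can afford only $O(1)$ measurements of a controller that it does not otherwise use. One delay measurement determines $Q_j/V$ only to within about $V^{-1/2}$. However, FIFO service makes this error nearly the same for all switches that measure at the start of the same epoch. We show that the common error enters the regret through its square.

\subsection{Algorithm Design}
ASAC has an integer parameter $V$ and uses the constants
\begin{equation}\label{eq:par}
H\triangleq128\kappa,\quad P\triangleq12\kappa^2,\quad\sigma\triangleq10P,\quad\eta\triangleq\frac1{8H\sigma\kappa},\quad\Gamma\triangleq\frac{8\kappa}\eta,\quad k_0\triangleq\lceil6M\kappa\rceil .
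\end{equation}
Time is divided into \textit{frames}. A frame consists of $k_0$ \textit{quiet} epochs, in which nothing is uploaded, followed by $V$ \textit{active} epochs numbered $k=0,\dots,V-1$. All estimates are reset in each frame.

\textbf{Delay Signals:} The first nonempty batch that switch $i$ sends to controller $j$ in active epoch $k$ is called a \textit{probe}. Let $D_{ij}^k$ be the number of slots from the start of the epoch through the completion of the probe, with $D_{ij}^k=\infty$ if no probe is sent. Set $d_{ij}^k\triangleq\min\{D_{ij}^k,V\}/V$. This value is known at the end of the epoch.

For its own queue, switch $i$ keeps a counter $\tilde Q_i$. It is set to $\min\{Q_i,\Gamma V\}$ when the active epochs begin, and it then follows the recursion \eqref{eq:queue}. Hence $Q_i-\tilde Q_i$ is nonnegative and nonincreasing. The switch can compute $\tilde Q_i$ by using its actual departures in place of $\mu_i(t)$. Let $d_{ii}^k$ be the value of $\tilde Q_i/V$ at the start of epoch $k$.

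\textbf{Prices:} For $k\ge2$, define
\begin{equation}\label{eq:price}
p_{ij}^k\triangleq\big[Hd_{ij}^{k-1}-(H-1)d_{ij}^{k-2}\big]^+\times
\begin{cases}\sigma,&j\in\cC_i,\\ \eta,&j=i.\end{cases}
\end{equation}

\textbf{Cost Estimates:} Suppose that $n$ costs have been reported on link $(i,j)$ between the start of the active epochs and the start of epoch $k$, with average $\bar w$. Set $\hat c_{ij}^k\triangleq0$ if $n=0$, and otherwise
\begin{equation}\label{eq:moss}
\hat c_{ij}^k\triangleq[\bar w-\beta(n)]^+,\qquad\beta(n)\triangleq\sqrt{\frac4n\Big[\log\frac{V^2}n\Big]^+}.
\end{equation}

\textbf{Routing Update:} Start from the all-local routing $x^0=x^1=0$. For $k\ge2$ let $g_{ij}^k\triangleq\hat c_{ij}^k+p_{ij}^k$. For every $A\subseteq\cC_i$, set
\begin{equation}\label{eq:update}
x_i^k(A)\triangleq\Pi_{\cX_A}\Big(x_i^{k-1}(A)-\eta\,\big(g_{ij}^k-g_{ii}^k\big)_{j\in A}\Big),
\end{equation}
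where $\Pi$ is Euclidean projection. Algorithm~\ref{alg} collects these steps.

\begin{algorithm}[t]
\caption{ASAC at switch $i$, for one frame}\label{alg}
\begin{algorithmic}[1]
\STATE Process all new requests locally for $k_0V$ slots. Then set $\tilde Q_i\leftarrow\min\{Q_i,\Gamma V\}$.
\FOR{$k=0,\dots,V-1$}
\STATE Set $x_i^k\leftarrow0$ if $k\le1$. Otherwise compute $x_i^k$ by \eqref{eq:price}--\eqref{eq:update}.
\FOR{each of the $V$ slots $t$ of epoch $k$}
\STATE \textit{Nominal choice:} draw $j\in\{i\}\cup A_i(t)$ with probability $x_{ij}^k(A_i(t))$.
\STATE \textit{Probe:} if $\lambda_i(t)\ge1$ and some controller in $A_i(t)$ has not been probed by $i$ in this epoch, let $j$ be the first such controller.
\STATE \textit{Guard:} if $j\ne i$ and at least $2MV$ requests sent by $i$ to $j$ are unacknowledged, set $j\leftarrow i$.
\STATE Send the batch to $j$, record acknowledgements, and update $\tilde Q_i$.
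\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{remark}
Probes are ordinary batches, so ASAC adds no traffic. Controllers only serve their queues. No switch estimates an arrival rate, a service rate or an accessibility probability.
\end{remark}
\begin{remark}
A switch need not store a vector for every set $A$. It can store the at most $V$ vectors $g_i^k$ of the current frame and evaluate \eqref{eq:update} for the set that occurs.
\end{remark}

\subsection{Performance Analysis}
In the next two theorems, $V_0$ and $C$ depend only on $\kappa$ and are bounded by polynomials in $\kappa$.

\textbf{Queue Stability:}
\begin{theorem}\label{thm:queue}
In every $(M,\epsilon)$-admissible system, ASAC with $V\ge V_0$ satisfies
\[
\E\sum_{j\in\cS\cup\cC}Q_j(t)\le CV\qquad\text{for all }t\ge0 .
\]
\end{theorem}
\textit{Proof Sketch:} While local prices are bounded, \eqref{eq:update} can raise the load of a controller only additively, and it lowers that load multiplicatively when the controller's price is high. This keeps the controller's backlog below half an epoch of work. Measurements are then timely, and a drift inequality shows that local prices stay bounded. We prove the two statements together by induction, on an event of high probability. The guard and the quiet epochs provide recovery when that event fails. See Appendices~\ref{app:frame} and~\ref{app:queue}.

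\textbf{Regret Bound:}
\begin{theorem}\label{thm:regret}
In every $(M,\epsilon)$-admissible system, ASAC with $V\ge V_0$ satisfies
\[
R(T)\le C\Big(\frac TV+V\Big)\qquad\text{for all }T\ge1 .
\]
\end{theorem}
\textit{Proof Sketch:} We apply the same drift inequality with an optimal routing as comparator. Its error terms are squared fluctuations, disagreements among the switches' measurements, and products of backlog with unused capacity. Each has mean $O(1/V)$ per epoch. Together with the learning error, this gives regret $O(V)$ in each frame, and a frame has more than $V^2$ slots. See Appendix~\ref{app:regret}.

\textbf{Discussion:}
\begin{enumerate}
\item For fixed $V$, the long-run cost gap is $O(1/V)$ and the backlog is $O(V)$. This is the tradeoff that drift-plus-penalty control guarantees when both costs and backlogs are known.
\item With $V=\lfloor\sqrt T\rfloor\ge V_0$, the time-averaged regret is $O(1/\sqrt T)$. This improves on the $O(\sqrt{\log T/T})$ rate stated for LASAC, although ASAC observes less. Unlike LASAC, it uses the bounds $M$ and $\epsilon$.
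\item The constants in \eqref{eq:par} were chosen to simplify the proofs and are large. We do not claim optimal dependence on $M$ or $\epsilon$, and we report no simulations.
\end{enumerate}

\section{Performance Limits}\label{sec:limits}
\subsection{Comparison with Centralized Schemes}
A \textit{centralized} scheme sees all backlogs, arrivals and accessible sets. It sees the cost of each chosen link immediately, and it knows every distribution except those of the costs. Every acknowledgement-based scheme can be simulated by a centralized one. The following benchmark combines two standard arguments, the two-armed bandit bound of \cite{auer} and a fluctuation bound for a critically loaded queue.

\begin{theorem}\label{thm:lower}
Let $M\ge4$ and $\epsilon\le1/2$, and let $q$ and $T$ be positive integers. If a centralized scheme has $B(T)\le q$ in every $(M,\epsilon)$-admissible system, then $R(T)\ge(\sqrt T+T/q)/180$ in one of them.
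\end{theorem}
The proof is in Appendix~\ref{app:lower}. Running ASAC with $V=\lfloor\min\{q/C,\sqrt T\}\rfloor$ gives the matching upper bound.

\begin{corollary}
Fix $M\ge4$ and $\epsilon\le1/2$, and let $q$ and $T$ be sufficiently large. Among schemes with $B(T)\le q$ in all $(M,\epsilon)$-admissible systems, the smallest worst-case regret is $\Theta(\sqrt T+T/q)$. This holds both for centralized schemes and for acknowledgement-based schemes.
\end{corollary}

\subsection{Comparison with Index Rules}
One might hope to keep the form of LASAC and merely replace the backlog by another signal. An \textit{index rule} sends each batch to an accessible server that minimizes
\[
c_{ij}+\varphi(s_{ij}(t)),
\]
with ties resolved in favor of local processing. Here $\varphi$ is any nondecreasing function with $\varphi(0)=0$. It may depend on $T$ but not on the costs. The rule is given the true mean costs. The choice $s_{ij}=Q_j$ and $\varphi(s)=s/V$ is drift-plus-penalty control. We consider two substitutes for $Q_j$, both taken at the start of the slot:
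\begin{enumerate}
\item[(a)] \textit{Head-of-line delay:} $t$ minus the arrival slot of the oldest request in queue $j$, or zero if the queue is empty. We give this value to every switch for free.
\item[(b)] \textit{Outstanding requests:} the number of requests of switch $i$ in queue $j$.
\end{enumerate}
For $0<c_2<c_1\le1$, let $\mathcal I(c_1,c_2)$ be the following deterministic, $(4,1)$-admissible system. Two switches each receive two requests per slot. Switch $i$ can process three requests per slot at cost $c_i$ each. One controller is always accessible and processes one request per slot at no cost.

\begin{theorem}\label{thm:index}
Let $2\le q<T$. Suppose that an index rule with signal (a) or (b) has $B(T)\le q$ in every system $\mathcal I(c_1,c_2)$. Then in one of these systems
\[
R(T)\ge\frac T{8\log_2q+16}-2q .
\]
In particular, a fixed rule of this kind whose long-run cost gap is at most $\gamma\le1/32$ on the whole family has worst-case backlog at least $2^{1/(8\gamma)-2}$.
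\end{theorem}
\textit{Proof Sketch:} Each switch uploads when its signal is below a threshold determined by its cost. If the two thresholds are within a factor of two, the switch that gains less from uploading takes a constant share of the controller. To avoid this for every pair of nearby costs, the thresholds must grow geometrically. See Appendix~\ref{app:index}.

\section{Conclusion}\label{sec:conc}
In admissible systems, switches that observe only their own queues and acknowledgements can attain the same order of worst-case regret and backlog as a centralized scheduler. The index rules of Theorem~\ref{thm:index} cannot. Our proof uses a common clock, single-hop FIFO service, and the option to process requests locally. Whether the same tradeoff can be attained without these features remains open.

\appendices

\section{Analysis of One Frame}\label{app:frame}
\subsection{Conventions}
We use Kingman's bound \cite{kingman}: if $X_1,X_2,\dots$ are i.i.d.\ with negative mean, then
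\begin{equation}\label{eq:kingman}
\E\sup_{n\ge0}\,(X_1+\dots+X_n)\le\frac{\operatorname{Var}X_1}{2|\E X_1|}.
\end{equation}
The letter $C$ denotes constants that are polynomial in $\kappa$ and may change from line to line. We also use a tolerance $\theta\in(0,1)$, on which these constants do not depend. We first choose $\theta$ small enough for the finitely many inequalities below, and then choose $V_0$ large enough. Both $1/\theta$ and $V_0$ can be taken polynomial in $\kappa$. In particular, we require
\[
H\theta\le\epsilon/10,\qquad M^2\le\theta V/3,\qquad V\ge\max\{k_0,2M\}.
\]
A frame then has at most $2V^2$ slots and at most $V^3$ requests. Note also that $|\cS|\le M\le\kappa$.

A cost affects no decision before it is reported. We may therefore generate the costs from independent i.i.d.\ lists, one for each link, and read the next entry whenever a batch on that link completes. For the same reason, replacing $W_{ij}(t)$ by $c_{ij}$ does not change $R(T)$.

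Fix a frame and condition on the history before it. The guard ensures that under ASAC
\begin{equation}\label{eq:guard}
Q_j(t)\le|\cS|(2MV+\lambda_{\max})\le3M^2V\qquad\text{for all }j\in\cC\text{ and all }t.
\end{equation}
In this appendix we run the fixed frame \emph{without the guard}, from an initial state that satisfies \eqref{eq:guard}. Lemma~\ref{lem:confine} shows that this changes nothing on an event of high probability. We count time from the start of active epoch $0$.

\subsection{Error Terms}
Let $q_j^k\triangleq Q_j(kV)/V$ for a controller and $q_j^k\triangleq\tilde Q_j(kV)/V$ for a switch. Write $r_j^k\triangleq r_j(x^k)$ and $\Delta_j^k\triangleq q_j^{k+1}-q_j^k$, so that $|\Delta_j^k|\le M$. Define
\begin{equation}\label{eq:xi}
\xi_j^k\triangleq\frac1V\sum_{t=kV}^{(k+1)V-1}\big(a_j(t)-\mu_j(t)\big)-r_j^k,\qquad
\iota_j^k\triangleq\Delta_j^k-r_j^k-\xi_j^k\in[0,M].
\end{equation}
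Thus $\xi_j^k$ is the fluctuation of the net input and $\iota_j^k$ is the unused capacity, both per slot. Set $\iota_j^{-1}\triangleq0$.

For a controller $j$, let $D_j^k$ be the least $w\ge0$ such that $\sum_{t=kV}^{kV+w-1}\mu_j(t)\ge Q_j(kV)$. This is the time needed to clear the backlog present at the start of the epoch. Define
\[
\hat q_j^k\triangleq\bar\mu_j\min\{D_j^k,V\}/V,\quad\sigma_j\triangleq\sigma/\bar\mu_j\quad(j\in\cC);\qquad
\hat q_j^k\triangleq q_j^k,\quad\sigma_j\triangleq\eta\quad(j\in\cS).
\]
The common measurement error is $e_j^k\triangleq\hat q_j^k-q_j^k$. The disagreement $\rho^k$ is the maximum of $|d_{ij}^k-\hat q_j^k/\bar\mu_j|$ over $i\in\cS$ and $j\in\cC_i$. The \textit{common price} is
\begin{equation}\label{eq:common}
p_j^k\triangleq\sigma_j\big[H\hat q_j^{k-1}-(H-1)\hat q_j^{k-2}\big]^+
=\sigma_j\big[q_j^{k-2}+Hr_j^{k-2}+H\iota_j^{k-2}+h_j^k\big]^+,
\end{equation}
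where $h_j^k\triangleq H\xi_j^{k-2}+He_j^{k-1}-(H-1)e_j^{k-2}$. The second form follows from \eqref{eq:xi}. Comparing with \eqref{eq:price} gives
\begin{equation}\label{eq:disagree}
p_{ii}^k=p_i^k,\qquad|p_{ij}^k-p_j^k|\le\sigma H(\rho^{k-1}+\rho^{k-2})\quad(j\in\cC_i).
\end{equation}
We collect the errors in
\[
\zeta^k\triangleq\rho^k+\sum_j\Big[(\xi_j^k)^2+(e_j^k)^2+q_j^{k+1}\iota_j^k+\hat q_j^k\iota_j^{k-1}\Big].
\]

The \textit{nominal arrivals} are those that the nominal choices would produce. Given the history at the start of epoch $k$, the nominal net inputs to server $j$ in that epoch are i.i.d., lie in $[-M,M]$, and have mean $r_j^k$. Probes redirect at most $|\cS||\cC|\lambda_{\max}\le M^2$ requests per epoch.

For $j\in\cC_i$, let $N_{ij}^k$ be the number of slots from the start of epoch $k$ through the $|\cC|$-th slot in which $\lambda_i(t)\ge1$ and $j\in A_i(t)$. In each such slot of the epoch, switch $i$ probes a new controller unless it has already probed $j$. Hence $j$ is probed within $N_{ij}^k$ slots whenever $N_{ij}^k\le V$.

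Let $\cG$ be the event that the following hold for every server and link.
\begin{enumerate}
\item[(G1)] On every interval within a quiet or active epoch, the total capacity differs from its mean by at most $\theta V/3$.
\item[(G2)] On every interval within an active epoch $k$, the nominal arrivals to $j$ differ by at most $\theta V/3$ from $\ell_j(x^k)$ times the length of the interval.
\item[(G3)] $N_{ij}^k\le\theta V$ in every active epoch.
\end{enumerate}
There are at most $CV^4$ conditions. By Hoeffding's inequality, each condition in (G1) and (G2) fails with probability at most $2\exp(-2\theta^2V/(9M^2))$. By (A3), each condition in (G3) fails with probability at most $|\cC|(1-\epsilon)^{\lfloor\theta V/|\cC|\rfloor}$. For $V\ge V_0$ we therefore have
\begin{equation}\label{eq:good}
\Pr(\cG^c)\le V^{-4}.
\end{equation}
Finally, let $\cL_k$ be the event that $q_j^k\le\bar\mu_j/2$ for every controller $j$.

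\begin{lemma}\label{lem:error}
For $0\le k<V$ the following hold.
\begin{enumerate}
\item[(i)] $\E[\zeta^k\one_{\cL_k}]\le C/V$.
\item[(ii)] On $\cG$, we have $|\xi_j^k|\le\theta$, $\rho^k\le4\kappa\theta$, and $q_j^{k+1}\le[q_j^k+r_j^k]^++\theta$.
\item[(iii)] On $\cG\cap\cL_k$, we have $|e_j^k|\le\theta$ and $\zeta^k\le C\theta$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
We bound each term of $\zeta^k$ in expectation and on $\cG$.

\textit{Fluctuations.} Fix $j$, condition on the history at the start of epoch $k$, and write $r=r_j^k$. For $0\le s\le t\le V$, let $Y(s,t)$ be the actual net input in slots $kV+s,\dots,kV+t-1$. Let $\Theta\triangleq\max_{s\le t}|Y(s,t)-(t-s)r|$. Then $\Theta$ is at most $M^2$ plus twice the largest absolute partial sum of the centered nominal net inputs. Doob's inequality gives $\E\Theta^2\le CV$, and $\Theta\le\theta V$ on $\cG$. Since $|\xi_j^k|\le\Theta/V$, both bounds on $\xi_j^k$ follow. Iterating \eqref{eq:queue} gives
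\begin{equation}\label{eq:lindley}
Vq_j^{k+1}=\max\Big\{Vq_j^k+Y(0,V),\ \max_{0<s\le V}Y(s,V)\Big\}.
\end{equation}
The right side is at most $V[q_j^k+r]^++\Theta$, which proves the last claim of (ii).

\textit{Backlog times unused capacity.} Let $Z^+\triangleq\max_sY(s,V)$ and $Z^-\triangleq\max_s(-Y(0,s))$. Both lie in $[0,MV]$. If $\iota_j^k>0$, then \eqref{eq:lindley} gives an $s$ with $Vq_j^{k+1}=Y(s,V)$ and $V\iota_j^k=-Vq_j^k-Y(0,s)$. In all cases, therefore,
\[
q_j^{k+1}\iota_j^k\le Z^+Z^-/V^2 .
\]
If $r=0$, then $Z^+$ and $Z^-$ are both at most $\Theta$. If $r<0$, then $Z^+\le\Theta$ and $Z^-\le V|r|+\Theta$. Applying \eqref{eq:kingman} to the nominal net inputs in reverse order gives $\E Z^+\le M^2+M^2/(2|r|)$. Hence
\[
\E[Z^+Z^-]\le\E\Theta^2+V|r|\,\E Z^+\le CV .
\]
If $r>0$, exchange the roles of $Z^+$ and $Z^-$, and apply \eqref{eq:kingman} to the negated inputs in forward order. Thus $\E[q_j^{k+1}\iota_j^k]\le C/V$. In each case one of $Z^+,Z^-$ is at most $\Theta$, so $q_j^{k+1}\iota_j^k\le M\theta$ on $\cG$.

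\textit{Common measurement error.} For a switch, $e_j^k=0$ and $\hat q_j^k\iota_j^{k-1}=q_j^k\iota_j^{k-1}$, which we have already bounded. For a controller, write $D=D_j^k$ and $Q=Q_j(kV)$, and let $S\in[Q,Q+M]$ be the total capacity in the $D$ slots. Given the history at the start of the epoch, Wald's identities give
\[
\bar\mu_j\E D\le Q+M,\qquad\E(S-\bar\mu_jD)^2\le M^2\,\E D .
\]
On $\cL_k$ we have $Q\le\bar\mu_jV/2$, so truncating $D$ at $V$ does not increase $|\bar\mu_jD-Q|$. Hence $V|e_j^k|\le|S-\bar\mu_jD|+M$ there, and $\E[(e_j^k)^2\one_{\cL_k}]\le C/V$. The variable $\iota_j^{k-1}$ is determined at the start of the epoch, so the first Wald bound also gives
\[
\E[\hat q_j^k\iota_j^{k-1}]\le\E[q_j^k\iota_j^{k-1}]+M^2/V\le C/V .
\]
On $\cG\cap\cL_k$, condition (G1) gives $D\le V$ and $|e_j^k|\le\theta/3+M/V\le\theta$. It follows that $\hat q_j^k\iota_j^{k-1}\le2M\theta$ on this event.

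\textit{Disagreement.} Fix $j\in\cC_i$ and write $N=N_{ij}^k$. By FIFO service, $D_{ij}^k\ge D_j^k$. Let $D'$ be the number of slots, after the first $\max\{N,D_j^k\}$, that are needed to accumulate capacity $MN$. Suppose that $N\le V$. After $\max\{N,D_j^k\}$ slots, the probe has been sent and the initial backlog has left. At most $MN$ requests then remain in or ahead of the probe. Therefore
\[
0\le\min\{D_{ij}^k,V\}-\min\{D_j^k,V\}\le N+D'.
\]
This bound is trivial when $N>V$. By (A3), $\E N\le\kappa$. Since $\max\{N,D_j^k\}$ is a stopping time, Wald's identity gives $\E D'\le(M\E N+M)/\epsilon$. Summing over links yields $\E\rho^k\le C/V$.

On $\cG$ we have $N\le\theta V$, and any $w=\lceil2\kappa\theta V\rceil$ consecutive slots of the epoch have capacity at least $M\theta V$. So within $\max\{N,D_j^k\}+w$ slots, either the probe completes or the epoch ends. This gives $\rho^k\le\theta+w/V\le4\kappa\theta$.

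Adding the bounds proves (i) and (iii).
\end{IEEEproof}

\subsection{A Drift Inequality}
For differences of routings, write $\|x\|^2\triangleq\sum_{i,A}\omega_{iA}\sum_{j\in A}x_{ij}(A)^2$. The weights sum to at most $M$, so $\|x-x'\|^2\le2M$ for $x,x'\in\cX$. Let $m_k\triangleq\|x^k-x^{k-1}\|^2$. For $x\in\cX$ and $2\le k\le V$, define
\[
\Phi_k(x)\triangleq\frac{\|x^{k-1}-x\|^2}{2\eta}+\frac{m_{k-1}}{4\eta}
+\sum_j\sigma_j\Big[\frac{(q_j^k)^2}2+\frac{(\Delta_j^{k-1})^2}6+\frac{(\Delta_j^{k-2})^2}{12}\Big].
\]

\begin{lemma}\label{lem:drift}
On every sample path, for all $x\in\cX$ and $2\le k<V$,
\[
\Phi_{k+1}(x)-\Phi_k(x)+\hat c^k\cdot\big(f(x^k)-f(x)\big)
\le\sum_jp_j^kr_j(x)+\sum_j\sigma_jq_j^k\xi_j^k+C\bar\zeta^k,
\]
where $\bar\zeta^k\triangleq\zeta^k+\zeta^{k-1}+\zeta^{k-2}$.
\end{lemma}
\begin{IEEEproof}
Multiply the optimality condition of each projection in \eqref{eq:update} by $\omega_{iA}$ and sum. This gives
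\[
g^k\cdot\big(f(x^k)-f(x)\big)\le\frac{\|x^{k-1}-x\|^2-\|x^k-x\|^2-m_k}{2\eta}.
\]
The total flow of any routing is at most $M$. By \eqref{eq:disagree}, we obtain
\begin{equation}\label{eq:prox}
\hat c^k\cdot\big(f(x^k)-f(x)\big)+\sum_jp_j^k\big(r_j^k-r_j(x)\big)
\le\frac{\|x^{k-1}-x\|^2-\|x^k-x\|^2-m_k}{2\eta}+C\bar\zeta^k .
\end{equation}
It remains to bound $\sum_jp_j^kr_j^k$ from below. Fix $j$ and omit it from the notation. Put $u=p^k/\sigma_j$, $y=q^{k+1}$ and $w=q^{k-2}+h^k$. By \eqref{eq:common}, $u$ is the projection of $w+Hr^{k-2}+H\iota^{k-2}$ onto $[0,\infty)$. Since $y\ge0$,
\[
(u-y)\big(w+Hr^{k-2}+H\iota^{k-2}-u\big)\ge0 .
\]
Using $y\iota^{k-2}\ge0$ and $2(u-y)(u-w)\ge(u-y)^2-(y-w)^2$, we get
\[
(u-y)r^{k-2}\ge\frac{(u-y)^2-(y-w)^2}{2H}-u\iota^{k-2}.
\]
Also $(u-y)(r^k-r^{k-2})\ge-(u-y)^2/(2H)-(H/2)(r^k-r^{k-2})^2$. Adding these two inequalities gives
\begin{equation}\label{eq:key}
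ur^k\ge yr^k-\frac{(y-w)^2}{2H}-\frac H2(r^k-r^{k-2})^2-u\iota^{k-2}.
\end{equation}
We bound the four terms on the right.

First, \eqref{eq:xi} and the inequality $\Delta^k\xi^k\le(\Delta^k)^2/4+(\xi^k)^2$ give
\[
yr^k=q^{k+1}(\Delta^k-\xi^k-\iota^k)
\ge\frac{(q^{k+1})^2-(q^k)^2}2+\frac{(\Delta^k)^2}4-q^k\xi^k-\zeta^k .
\]
Second, $y-w=\Delta^k+\Delta^{k-1}+\Delta^{k-2}-h^k$ and $H\ge24$, so
\[
\frac{(y-w)^2}{2H}\le\frac{(\Delta^k)^2+(\Delta^{k-1})^2+(\Delta^{k-2})^2}{12}+C\bar\zeta^k .
\]
Third, apply the Cauchy--Schwarz inequality to controllers and to switches separately. For any routings $x',x''$ it gives
\[
\sum_j\sigma_j\big(r_j(x')-r_j(x'')\big)^2\le\Big(\frac{\sigma M}\epsilon+\eta M^2\Big)\|x'-x''\|^2\le2\sigma\kappa\|x'-x''\|^2 .
\]
By the choice of $\eta$, it follows that
\[
\frac H2\sum_j\sigma_j(r_j^k-r_j^{k-2})^2\le2H\sigma\kappa(m_k+m_{k-1})=\frac{m_k+m_{k-1}}{4\eta}.
\]
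Fourth, $u\le H\hat q^{k-1}$ by \eqref{eq:common}, so $u\iota^{k-2}\le H\zeta^{k-1}$.

Multiplying \eqref{eq:key} by $\sigma_j$ and summing over $j$ now yields
\begin{align*}
\sum_jp_j^kr_j^k\ge{}&\sum_j\sigma_j\Big[\frac{(q_j^{k+1})^2-(q_j^k)^2}2+\frac{(\Delta_j^k)^2}6-\frac{(\Delta_j^{k-1})^2+(\Delta_j^{k-2})^2}{12}\Big]\\
&-\frac{m_k+m_{k-1}}{4\eta}-\sum_j\sigma_jq_j^k\xi_j^k-C\bar\zeta^k .
\end{align*}
The first sum on the right is the increment of the queue part of $\Phi$. Substituting into \eqref{eq:prox} proves the lemma.
\end{IEEEproof}

\subsection{The Feedback Stays Timely}
\begin{lemma}\label{lem:confine}
On $\cG$, the following hold.
\begin{enumerate}
\item[(i)] The event $\cL_k$ occurs for every $0\le k\le V$.
\item[(ii)] For every switch $i$, we have $\eta q_i^k\le10\kappa^2$ for $0\le k\le V$, and $\eta q_i^V\le7\kappa$.
\item[(iii)] $\eta\Phi_2(x)\le43\kappa^3$ for every $x\in\cX$.
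\item[(iv)] The runs with and without the guard coincide throughout the frame.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
We first record a bound on $\Phi_k$. Suppose that $\cL_k$, $\cL_{k-1}$ and $\cL_{k-2}$ occur. The two routing terms contribute at most $3M/2$ to $\eta\Phi_k(x)$. The controller terms contribute at most $\eta\sigma M^2$, and the $\Delta$ terms of the switches at most $\eta^2M^3$. These last two quantities sum to at most $1$. Hence
\begin{equation}\label{eq:size}
\frac12\sum_{i\in\cS}(\eta q_i^k)^2\le\eta\Phi_k(x)\le\frac52\kappa^2+\frac12\sum_{i\in\cS}(\eta q_i^k)^2 .
\end{equation}
For a controller $j$, let $U_j\triangleq\bar\mu_j/10$ and $z_j^k\triangleq q_j^k+Hr_j^k$. Note that $\sigma_jU_j=P$ and $H\theta\le U_j$. We prove the following statements by induction on $k=2,\dots,V$, for all controllers $j$:
\begin{enumerate}
\item[(a)] $q_j^l\le4U_j+H\theta$ for all $l\le k$. In particular, $\cL_l$ occurs for all $l\le k$.
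\item[(b)] $z_j^{k-1}\le4U_j$ and $z_j^{k-1}-z_j^{k-2}\le U_j/2$.
\item[(c)] $\eta\Phi_k(x^\circ)\le\max\{43\kappa^3-\eta M(k-2),\ 21\kappa^2\}$.
\end{enumerate}

\textit{Base case.} By (G1), the quiet epochs give each controller capacity at least $k_0\epsilon V/2\ge3M^2V$. Hence $q_j^0=0$ by \eqref{eq:guard}. Since $r_j^0=r_j^1=-\bar\mu_j$, Lemma~\ref{lem:error}(ii) gives $q_j^1,q_j^2\le\theta$. This proves (a) and (b) for $k=2$. For a switch and $l\le2$ we have $\eta q_i^l\le\eta(\Gamma+2M)\le9\kappa$. Now \eqref{eq:size} and $|\cS|\le\kappa$ give (iii), and hence (c).

Assume (a)--(c) for some $2\le k<V$.

\textit{Local prices.} Since $|\Delta_i^l|\le M$, formula \eqref{eq:price} gives
\begin{equation}\label{eq:local}
|p_i^k-\eta q_i^k|\le\eta HM\le1/4 .
\end{equation}
By (c) and \eqref{eq:size}, $\eta q_i^k\le\sqrt{86\kappa^3}\le10\kappa^2$. Thus $g_{ii}^k\le P$ for every switch.

\textit{Controller loads.} Fix a controller $j$. Write $\ell^k=\ell_j(x^k)$, and omit $j$ from $U,z,q,r$ and $\bar\mu$. Projection onto $\cX_A$ subtracts a common nonnegative number from all coordinates and then takes positive parts. Therefore
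\[
x_{ij}^k(A)\le\big[x_{ij}^{k-1}(A)-\eta(p_{ij}^k-P)\big]^+ .
\]
Since $[v-\eta P]^+\le(1-\eta P)v$ for $v\in[0,1]$, summing with the weights $\omega_{iA}$ gives
\begin{align}
\ell^k&\le\ell^{k-1}+\eta PM&&\text{always},\label{eq:ai}\\
\ell^k&\le(1-\eta P)\ell^{k-1}&&\text{if }p_{ij}^k\ge2P\text{ for all }i\text{ connected to }j.\label{eq:md}
\end{align}
By (b), $r^{k-1}\le4U/H=U/(32\kappa)$. Also $\theta\le U/H$. Lemma~\ref{lem:error}(ii) then gives $q^k-q^{k-1}\le U/(16\kappa)$, so
\begin{equation}\label{eq:zstep}
z^k-z^{k-1}\le\frac U{16\kappa}+H(\ell^k-\ell^{k-1}).
\end{equation}
Because $H\eta PM=\epsilon/80\le U/8$, inequalities \eqref{eq:ai} and \eqref{eq:zstep} imply $z^k-z^{k-1}\le U/2$.

We claim that $z^k\le4U$. If $z^{k-2}<3U$, this follows from the two bounds of $U/2$ on the increments. Suppose instead that $z^{k-2}\ge3U$. Lemma~\ref{lem:error} gives $|h_j^k|\le3H\theta$. By \eqref{eq:common}, \eqref{eq:disagree} and $\iota_j^{k-2}\ge0$,
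\[
p_{ij}^k\ge3\sigma_jU-C\theta=3P-C\theta\ge2P .
\]
Hence \eqref{eq:md} applies. If $\ell^{k-1}\ge\bar\mu/2$, then
\[
H(\ell^k-\ell^{k-1})\le-H\eta P\bar\mu/2=-U/(16\kappa),
\]
and \eqref{eq:zstep} gives $z^k\le z^{k-1}\le4U$. If $\ell^{k-1}<\bar\mu/2$, then $\ell^k<\bar\mu/2$, and $z^k\le q^k-H\bar\mu/2\le0$. This proves the claim, and hence (b) for $k+1$.

Next, $q^k+r^k=(1-1/H)q^k+z^k/H$. Lemma~\ref{lem:error}(ii) gives
\[
q^{k+1}\le(1-1/H)(4U+H\theta)+4U/H+\theta=4U+H\theta,
\]
which proves (a) for $k+1$.

\textit{The potential.} Apply Lemma~\ref{lem:drift} with $x=x^\circ$. We have $\hat c^k\cdot f(x^\circ)\le M$ and $r_j(x^\circ)\le-\epsilon$. Lemma~\ref{lem:error} gives $|\xi_j^k|\le\theta$ and $\bar\zeta^k\le C\theta$. For controllers, $p_j^k\ge0$ and $\sigma_jq_j^k\le\sigma/2$. Together with \eqref{eq:local}, these facts give
\[
\Phi_{k+1}(x^\circ)-\Phi_k(x^\circ)\le\frac54M+C\theta-(\epsilon-\theta)\sum_{i\in\cS}\eta q_i^k
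\le2M-\frac\epsilon2\sum_{i\in\cS}\eta q_i^k .
\]
If $\sum_i\eta q_i^k\ge6\kappa$, the potential falls by at least $M$. Otherwise \eqref{eq:size} gives $\eta\Phi_{k+1}(x^\circ)\le\frac52\kappa^2+18\kappa^2+2\eta M\le21\kappa^2$. In both cases (c) holds for $k+1$. This completes the induction.

Claim (i) and the first part of (ii) now follow from (a), (c) and \eqref{eq:size}. For $V\ge2+43\kappa^3/(\eta M)$, statement (c) gives $\eta\Phi_V(x^\circ)\le21\kappa^2$, so $\eta q_i^V\le\sqrt{42}\,\kappa\le7\kappa$.

Finally, (i) gives $Q_j(t)\le3MV/2$ for every controller throughout the active epochs. The unacknowledged requests of a switch at $j$ number at most $Q_j(t)+M<2MV$, since at most one batch is partly served. The guard would therefore never act, which proves (iv).
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:queue}}\label{app:queue}
The controllers are covered by \eqref{eq:guard}. Fix a switch $i$, and let $Z_n$ be its backlog at the start of frame $n$. The quiet epochs add at most $k_0MV\le7\kappa^3V$ requests. Throughout the active epochs of that frame, therefore,
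\begin{equation}\label{eq:excess}
Q_i(t)\le\big[Z_n+7\kappa^3V-\Gamma V\big]^++\tilde Q_i(t).
\end{equation}
On the event $\cG$ of that frame, Lemma~\ref{lem:confine} bounds the final value of $\tilde Q_i$ by $7\kappa V/\eta$. Since $\Gamma=8\kappa/\eta$ and $\kappa/\eta\ge7\kappa^3+1$, we get $Z_{n+1}\le\max\{Z_n-V,\Gamma V\}$. In every case $Z_{n+1}\le Z_n+V^3$.

The bound \eqref{eq:good} holds conditionally on any history before the frame. Hence $[Z_n-\Gamma V]^+$ is stochastically dominated by $L_n$, where $L_0=0$, $L_{n+1}=[L_n+X_n]^+$, and the $X_n$ are i.i.d.\ with
\[
\Pr\{X_n=V^3\}=V^{-4},\qquad\Pr\{X_n=-V\}=1-V^{-4}.
\]
Here $\E X_n\le-V/2$ and $\E X_n^2\le2V^2$. The variable $L_n$ has the law of the maximum of the first $n$ partial sums and zero, so \eqref{eq:kingman} gives $\E L_n\le2V$. Thus $\E Z_n\le(\Gamma+2)V$ for all $n$.

At any time $t$ in frame $n$, inequality \eqref{eq:excess} and Lemma~\ref{lem:confine}(ii) give $Q_i(t)\le Z_n+CV$ on $\cG$. Off $\cG$ we have $Q_i(t)\le Z_n+V^3$. Hence $\E Q_i(t)\le CV$. Summing over servers completes the proof. \hfill\IEEEQED

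\section{Proof of Theorem~\ref{thm:regret}}\label{app:regret}
The first $T$ slots meet at most $1+T/V^2$ frames. It suffices to show that every initial segment of a frame contributes at most $CV$ to the regret. By \eqref{eq:good} and Lemma~\ref{lem:confine}(iv), removing the guard in that frame changes its expected cost by at most $V^3\cdot V^{-4}$. We may therefore work in the setting of Appendix~\ref{app:frame}.

The quiet epochs, epochs $0$ and $1$, and a final incomplete epoch cost at most $CV$ in total. Probes add at most $M^2V$. Let $x^*$ solve \eqref{eq:lp}. Since $c^*\ge0$, it remains to prove, for $2\le K\le V$, that
\[
\E\sum_{k=2}^{K-1}c\cdot\big(f(x^k)-f(x^*)\big)\le C .
\]
The sum is at most $S_1+S_2+S_3$, where
\[
S_1\triangleq\sum_k\hat c^k\cdot\big(f(x^k)-f(x^*)\big),\quad
S_2\triangleq\sum_k[\hat c^k-c]^+\cdot f(x^*),\quad
S_3\triangleq\sum_k[c-\hat c^k]^+\cdot f(x^k).
\]

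\textit{The control term $S_1$.} Apply Lemma~\ref{lem:drift} with $x=x^*$ and sum over $k$. Since $p_j^kr_j(x^*)\le0$ and $\Phi_K\ge0$,
\[
S_1\le\Phi_2(x^*)+\sum_{k,j}\sigma_jq_j^k\xi_j^k+C\sum_{k=0}^{K-1}\zeta^k .
\]
On $\cG$, Lemma~\ref{lem:confine} gives $\Phi_2(x^*)\le C$ and $\sigma_jq_j^k\le\sigma$ for every server. It also gives $\cG\subseteq\cL_k$, so $\sum_k\E[\zeta^k\one_\cG]\le C$ by Lemma~\ref{lem:error}(i).

Let $\pi_j^k\triangleq\min\{\sigma_jq_j^k,\sigma\}$, which is determined at the start of epoch $k$. Given the history at that time, the mean of $\xi_j^k$ comes only from probes and is at most $M^2/V$ in absolute value. Also $|\xi_j^k|\le2M$. Therefore
\[
\E\Big[\one_\cG\sum_{k,j}\sigma_jq_j^k\xi_j^k\Big]\le\sum_{k,j}\E[\pi_j^k\xi_j^k]+CV\Pr(\cG^c)\le C .
\]
Off $\cG$ we use $S_1\le MV$. Altogether, $\E S_1\le C$.

\textit{The overestimation term $S_2$.} Fix a link with mean cost $c$, and let $\bar w_n$ be the average of the first $n$ entries of its cost list that are unread when the active epochs begin. These entries are i.i.d. We use the following bound \cite[Lemma~9.3]{book}. If $\bar X_n$ is the average of the first $n$ terms of a sequence of independent, centered, $1$-subgaussian variables, then for $\delta\in(0,1)$ and $v>0$,
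\[
\Pr\Big\{\exists n\ge1:\ \bar X_n+\sqrt{\tfrac4n\big[\log\tfrac1{n\delta}\big]^+}+v\le0\Big\}\le\frac{15\delta}{v^2}.
\]
Take $\bar X_n=c-\bar w_n$ and $\delta=V^{-2}$, and integrate over $v$. This gives
\[
\E\sup_n[\bar w_n-\beta(n)-c]^+\le\int_0^\infty\min\Big\{1,\frac{15}{V^2v^2}\Big\}dv\le\frac8V .
\]
There are at most $V$ epochs and the total flow is at most $M$. Hence $\E S_2\le8M$.

\textit{The underestimation term $S_3$.} Charge each request that is sent on link $(i,j)$ in epoch $k$ the amount $[c_{ij}-\hat c_{ij}^k]^+$. Under the nominal choices, the expected total charge in epochs $2,\dots,K-1$ would be $V\E S_3$. Thus $V\E S_3$ is at most $M^2V$ plus the expected actual charge. The event $\cG^c$ contributes at most $1$ to the latter.

Fix a link, and consider on $\cG$ the $y$-th request sent on it during the active epochs. At least $y-MV$ requests were sent on this link in earlier active epochs. If the link leads to a controller, all but $MV$ of those requests were served before the current epoch, by Lemma~\ref{lem:confine}(i). If the link is local, recall that $Q_i-\tilde Q_i$ is nonincreasing. The number of departures since the active epochs began is then at least the number of arrivals minus $\tilde Q_i$, and $\tilde Q_i\le CV$ by Lemma~\ref{lem:confine}(ii).

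Batches have at most $M$ requests and are served in order. So there is a constant $C_1$, polynomial in $\kappa$, such that the estimate used for the $y$-th request rests on at least $(y-C_1V)/M$ samples. For $y>C_1V$, put $n=\lceil(y-C_1V)/M\rceil$. Since $\beta$ is nonincreasing, the charge of this request is at most
\[
\beta(n)+\sup_{n'\ge n}|\bar w_{n'}-c| .
\]
Sample means form a reverse martingale, so Doob's $L^2$ inequality bounds the mean of this supremum by $n^{-1/2}$. We have $y\le MV^2$, and each value of $n$ arises for at most $2M$ values of $y$. The expected charge on the link, restricted to $\cG$, is therefore at most
\[
C_1V+2M\sum_{n=1}^{V^2}\big(\beta(n)+n^{-1/2}\big)\le C_1V+16MV .
\]
Here we used $\sum_n\beta(n)\le2V\int_0^1\sqrt{\log(1/v)/v}\,dv=2\sqrt{2\pi}\,V$. Summing over links gives $\E S_3\le C$, which completes the proof. \hfill\IEEEQED

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
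We use two kinds of systems, each with one switch and one controller that is always accessible. Both are $(4,1/2)$-admissible.

In the first, one request arrives per slot, both servers have capacity two, and costs are Bernoulli. The queues stay empty, so the problem is a two-armed bandit. By \cite[Theorem~5.1 and its proof]{auer}, for every scheme there are Bernoulli means for which the expected regret against the best mean is at least $\min\{\sqrt{2T},T\}/20\ge\sqrt T/20$. If $q>\sqrt T/8$, then $\sqrt T+T/q<9\sqrt T$, and we are done.

In the second, $\lambda(t)$ is uniform on $\{0,2\}$. The controller has capacity one and cost zero, and the switch has capacity three and cost one. Then $c^*=0$, and $R(T)$ is the expected number of requests processed locally. Consider a window of $w=64q^2$ slots and let $S$ be the sum of $\lambda(t)-1$ over it. The number of requests kept locally in the window, plus the controller's backlog at its end, is at least $[S]^+$. By symmetry and H\"older's inequality,
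\[
\E[S]^+=\frac12\E|S|\ge\frac{(\E S^2)^{3/2}}{2(\E S^4)^{1/2}}\ge\frac{\sqrt w}{2\sqrt3}\ge2q .
\]
Each complete window thus contributes at least $q$ to the regret. If $q\le\sqrt T/8$, we get $R(T)\ge q\lfloor T/w\rfloor\ge T/(128q)$. The larger of $\sqrt T/20$ and $T/(128q)$ is at least $(\sqrt T+T/q)/148$. \hfill\IEEEQED

\section{Proof of Theorem~\ref{thm:index}}\label{app:index}
The local queues are empty at the start of every slot. Hence switch $i$ uploads exactly when its signal for the controller is less than $h(c_i)$, where
\[
h(c)\triangleq\min\{s\in\mathbb Z_{\ge0}:\varphi(s)\ge c\}\in\{1,2,\dots,\infty\}.
\]
The function $h$ is nondecreasing. The controller serves one request per slot and its backlog is at most $q$, so both signals are at most $q$ up to time $T$. If $h(1)>q$, a switch with cost $1$ would always upload, and the backlog at time $T$ would be at least $T>q$. Thus $h(1)\le q$.

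Let $J=\lceil\log_2q\rceil$, and consider the values of $h$ at the points $l/(J+1)$ for $l=1,\dots,J+1$. The $J$ successive ratios have product at most $q\le2^J$, so one of them is at most $2$. We can therefore choose costs with
\[
c_1-c_2=\frac1{J+1},\qquad h_2\le h_1\le2h_2,\qquad\text{where }h_i\triangleq h(c_i).
\]
Let $n_i$ be the number of requests that switch $i$ uploads in the first $T$ slots. We show that $n_2\ge T/8-q$.

\textit{Signal (a).} Start from a slot in which the controller is empty, and call it slot $0$. The signal in slot $t$ is at most $t$, so both switches upload in the first $h_2$ slots. Let $t_1$ be the first slot in which switch $1$ does not upload. For $1\le t\le t_1$, the oldest request at the start of slot $t$ is the $(t+1)$-th to have arrived. It arrived by slot $\lfloor t/2\rfloor$, so the signal is at least $t/2$. Hence $t_1\le2h_1$.

Every slot before $t_1$ contributed a request, and one request leaves per slot. The arrival slot of the oldest request thus advances by at most one per slot. From slot $t_1$ on, the signal stays at least $h_1$, and neither switch uploads until the controller is empty again. The cycle lasts at most $4t_1\le16h_2$ slots, and switch $2$ uploads two requests in each of its first $h_2$ slots. Since the cycle repeats, $n_2\ge T/8$.

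\textit{Signal (b).} Switch $i$ never has more than $h_i+1$ requests at the controller, including new ones. The total is at most $h_1+h_2+2\le5h_2$, so every request leaves within $5h_2$ slots. Consider a window of $6h_2$ slots. If switch $2$ uploads in each of the last $h_2$ slots, it uploads at least $h_2$ requests in the window. Otherwise it has at least $h_2$ requests outstanding in one of those slots, and all of them were uploaded within the window. Hence $n_2\ge h_2\lfloor T/(6h_2)\rfloor\ge T/6-q$.

In both cases $n_1+n_2\le T+q$. An optimal routing gives the whole controller to switch $1$, so $c^*=c_1+2c_2$. Therefore
\[
R(T)=c_1T-c_1n_1-c_2n_2\ge(c_1-c_2)n_2-q\ge\frac T{8(J+1)}-2q .
\]
Since $J+1\le\log_2q+2$, the first claim follows.

For the second claim, suppose that a fixed rule has backlog at most $q\ge2$ at all times on the whole family. The pair $(c_1,c_2)$ above does not depend on $T$. Letting $T\to\infty$ gives $\gamma\ge1/(8\log_2q+16)$, that is, $q\ge2^{1/(8\gamma)-2}$. For $\gamma\le1/32$ this also rules out a worst-case backlog below $2$. \hfill\IEEEQED

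\begin{thebibliography}{99}
\bibitem{lasac} X.~Huang, Y.~Tang, Z.~Shao, Y.~Yang, and H.~Xu, ``Joint switch-controller association and control devolution for SDN systems: An integration of online control and online learning,'' arXiv:2008.01646, 2020.
\bibitem{neely} M.~J. Neely, \emph{Stochastic Network Optimization with Application to Communication and Queueing Systems}. Morgan \& Claypool, 2010.
\bibitem{huang17} X.~Huang, S.~Bian, Z.~Shao, and H.~Xu, ``Dynamic switch-controller association and control devolution for SDN systems,'' in \emph{Proc. IEEE ICC}, 2017.
\bibitem{sleeping} F.~Li, J.~Liu, and B.~Ji, ``Combinatorial sleeping bandits with fairness constraints,'' in \emph{Proc. IEEE INFOCOM}, 2019.
\bibitem{pond} X.~Liu, B.~Li, P.~Shi, and L.~Ying, ``POND: Pessimistic-optimistic online dispatching,'' arXiv:2010.09995, 2020.
\bibitem{dpop} S.~Chadaga and E.~Modiano, ``Drift plus optimistic penalty: A learning framework for stochastic network optimization,'' arXiv:2509.03762, 2025.
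\bibitem{lnum} X.~Fu and E.~Modiano, ``Learning-NUM: Network utility maximization with unknown utility functions and queueing delay,'' arXiv:2012.09222, 2020.
\bibitem{mitz} M.~Mitzenmacher, ``How useful is old information?'' \emph{IEEE Trans. Parallel Distrib. Syst.}, vol.~11, no.~1, 2000.
\bibitem{lsq} S.~Vargaftik, I.~Keslassy, and A.~Orda, ``LSQ: Load balancing in large-scale heterogeneous systems with multiple dispatchers,'' \emph{IEEE/ACM Trans. Netw.}, vol.~28, no.~3, 2020.
\bibitem{led} X.~Zhou, N.~Shroff, and A.~Wierman, ``Asymptotically optimal load balancing in large-scale heterogeneous systems with multiple dispatchers,'' arXiv:2002.08908, 2020.
\bibitem{partial} S.~Chadaga and E.~Modiano, ``Load balancing with partial queue information: Threshold optimality and indexability,'' arXiv:2609.28219, 2026.
\bibitem{tahir} A.~Tahir, B.~Alt, A.~Rizk, and H.~Koeppl, ``Load balancing in compute clusters with delayed feedback,'' arXiv:2109.08548, 2021.
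\bibitem{choudhury} T.~Choudhury, G.~Joshi, W.~Wang, and S.~Shakkottai, ``Job dispatching policies for queueing systems with unknown service rates,'' arXiv:2106.04707, 2021.
\bibitem{vegas} S.~H. Low, L.~L. Peterson, and L.~Wang, ``Understanding TCP Vegas: A duality model,'' \emph{J. ACM}, vol.~49, no.~2, 2002.
\bibitem{paganini05} F.~Paganini, Z.~Wang, J.~C. Doyle, and S.~H. Low, ``Congestion control for high performance, stability, and fairness in general networks,'' \emph{IEEE/ACM Trans. Netw.}, vol.~13, no.~1, 2005.
\bibitem{neelydelay} M.~J. Neely, ``Delay-based network utility maximization,'' \emph{IEEE/ACM Trans. Netw.}, vol.~21, no.~1, 2013.
\bibitem{dgd} S.~R. Balseiro, V.~S. Mirrokni, and B.~Wydrowski, ``Load balancing with network latencies via distributed gradient descent,'' arXiv:2504.10693, 2025.
\bibitem{dlb} S.~R. Balseiro, B.~Wydrowski, \emph{et al.}, ``DLB: Distributed load balancing at scale for generative AI inference,'' arXiv:2609.21079, 2026.
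\bibitem{mallada} F.~Paganini and E.~Mallada, ``A unified approach to congestion control and node-based multipath routing,'' \emph{IEEE/ACM Trans. Netw.}, vol.~17, no.~5, 2009.
\bibitem{yuneely} H.~Yu and M.~J. Neely, ``A new backpressure algorithm for joint rate control and routing with vanishing utility optimality gaps and finite queue lengths,'' arXiv:1701.04519, 2017.
\bibitem{rock} R.~T. Rockafellar, ``Augmented Lagrangians and applications of the proximal point algorithm in convex programming,'' \emph{Math. Oper. Res.}, vol.~1, no.~2, 1976.
\bibitem{moss} J.-Y. Audibert and S.~Bubeck, ``Minimax policies for adversarial and stochastic bandits,'' in \emph{Proc. COLT}, 2009.
\bibitem{auer} P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~E. Schapire, ``The nonstochastic multiarmed bandit problem,'' \emph{SIAM J. Comput.}, vol.~32, no.~1, 2002.
\bibitem{kingman} J.~F.~C. Kingman, ``Some inequalities for the queue GI/G/1,'' \emph{Biometrika}, vol.~49, 1962.
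\bibitem{book} T.~Lattimore and C.~Szepesv\'ari, \emph{Bandit Algorithms}. Cambridge University Press, 2020.
\end{thebibliography}

\end{document}
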